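# The Limits of Private Non-convex Learning over Distributed Features: A One-Round Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Liu, Kong and Niu proposed training a model with a non-convex loss over features held by different parties, while keeping each feature column differentially private. We determine how accurate such training can be. For $M$ parties, $d$ features, $N$ samples, smooth Lipschitz losses and ridge parameter $\lambda$, the minimax excess risk is, up to logarithmic factors,

$$\min\Big\{1,\ \frac{\sqrt M}{\varepsilon d}\cdot\frac{\sqrt{\min\{N,1/\lambda\}}}{\lambda}\Big\}.$$

The lower bound allows any number of rounds and messages of any length. The upper bound needs one message from each party, and this message depends on neither the loss nor the labels. For fixed $\lambda$, the same algorithm also attains the optimal gradient norm, up to logarithmic factors. The quadratic regularizer is essential. For another smooth, strongly convex regularizer, and one feature per party, excess risk of order $\lambda^4$ persists with $2^{\Omega(1/\lambda)}$ features.

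## 1 Introduction

Organizations that record different attributes of the same individuals can predict better together than alone. Hu et al. [1] studied this setting with an ADMM sharing algorithm. They gave an iteration bound for reaching a stationary point of a non-convex objective. They also perturbed the shared values, with the aim of hiding any single feature column. Their convergence analysis concerns only the unperturbed algorithm, and the accuracy of the perturbed one is examined by experiments.

This leaves open what can be achieved when the loss is non-convex and the columns are private. There are two apparent difficulties. A column touches every sample, so the noise needed to share all predictions grows with the number of samples. Non-convex optimization also needs many iterations, and each one consumes privacy budget.

In this paper, we show that neither difficulty determines the optimal error. We give an algorithm in which every party speaks once. From these messages, the central node can simulate an iterative method along exponentially many candidate trajectories at no further privacy cost. One trajectory ends near a global minimizer, and the node can recognize a trajectory that is nearly as good. For $N\ge 1/\lambda$, the excess risk is $\tilde O(\sqrt M/(\varepsilon d\lambda^{3/2}))$, however large $N$ is.

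We then prove a matching lower bound for all interactive protocols. In particular, it applies to every column-private variant of ADMM sharing, whatever its penalty, noise distribution and number of epochs. It also separates non-convex from convex losses: for fixed $M,\varepsilon,\lambda$, the excess risk is $\tilde\Theta(1/d)$ in the first case and $\tilde O(1/d^2)$ in the second.

Finally, the assumptions of [1] allow any regularizer with bounded second derivative. We construct one for which the required number of features is exponential in $1/\lambda$. No guarantee polynomial in the parameters can therefore cover that whole class.

### 1.1 Related Work

**Private Learning over Distributed Features.** Heinze-Deml et al. [2] share perturbed random projections for convex estimation. Tran et al. [3] protect a party's feature set with the help of secure aggregation. Auddy, Cai and Chakraborty [4] study minimax rates and interaction for vertically partitioned linear regression, with individuals as the protected units. The closest general framework is jointly private convex programming [5], where each agent computes its own variables from a private public signal. That work assumes convexity and a trusted curator, and its error grows with the number of coupling constraints, which is $N$ here. We know of no earlier minimax rate for non-convex losses under column privacy.

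**Private Non-convex Optimization.** Stationarity and excess risk have been studied when a curator holds all the data and protects one sample [6, 7]. Those analyses use the fact that a sample changes one term of the empirical risk. A column changes all terms.

**Techniques.** Our messages are entries of a Gram matrix with Gaussian noise, as in [8]. Simulating an iterative method from noisy statistics collected in advance appears in [9]. We remove bias by multilevel Monte Carlo [10, 11], and use a Nyström preconditioner as in [12]. Our first two lower bounds use the fingerprinting identity [13, 14]. Their accounting across parties follows the federated score arguments of [15, 16]. The exponential bound adapts the orthogonality argument behind the hardness of parity under local privacy [17]. The new ingredients are a chain of Gram blocks that supports a certified global search, and a reduction from private selection to non-convex risk minimization with locally kept models.

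## 2 Private Risk Minimization over Distributed Features

The data matrix $\mathcal D\in\mathbb R^{N\times d}$ has rows $a_1,\dots,a_N$. Its columns are divided into $M\ge2$ equal blocks $\mathcal D_1,\dots,\mathcal D_M$, one per party. The model $x=(x_1,\dots,x_M)$ is divided in the same way. Labels are absorbed into the losses, which the central node knows. The objective is

$$F(x)=\frac1N\sum_{i=1}^N l_i(\langle a_i,x\rangle)+\frac\lambda2\|x\|^2,\qquad 0<\lambda\le1. \tag{1}$$

Let $F^*$ be its minimum over $\mathbb R^d$, and let $g(x)=\frac1N\sum_i l_i'(\langle a_i,x\rangle)a_i$.

**Assumption 1.**

1. Every entry of $\mathcal D$ has absolute value at most $1/\sqrt d$.
2. Each $l_i$ is nonnegative, $l_i(0)\le1$, $|l_i'|\le1$, and $l_i'$ is 1-Lipschitz.

The first condition replaces the row normalization of [1]. It gives $\|a_i\|\le1$ and prevents a single column from carrying the whole signal. Convexity is not assumed.

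In a *protocol*, the parties and the central node exchange finitely many messages. Each message depends on the sender's data and private randomness, on public randomness, and on earlier messages. The transcript $\Pi$ consists of all messages and the public randomness. At the end, party $m$ computes $\hat x_m$ from $\Pi$, its block and its private randomness. As in [1], it does not publish $\hat x_m$, and there is no trusted aggregator.

**Definition 1.** A protocol is $(\varepsilon,\delta)$-*feature private* if, for all $\mathcal D,\mathcal D'$ that satisfy Assumption 1.1 and differ in one column, and all events $E$,

$$\Pr(\Pi\in E\mid\mathcal D)\le e^\varepsilon\Pr(\Pi\in E\mid\mathcal D')+\delta .$$

Hu et al. also require $\|\mathcal D-\mathcal D'\|\le1$. This is automatic when $N\le d/4$, so our lower bounds hold under that restriction in this range.

We measure the excess risk $F(\hat x)-F^*$ and the stationarity error $\|\nabla F(\hat x)\|$. The square of the latter is the smooth form of the Lyapunov function of [1], evaluated at auxiliary variables consistent with $\hat x$. Throughout, $0<\varepsilon\le1$, $0<\delta<1$, and

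$$\nu=\frac{\sqrt M}{\varepsilon d},\qquad K=\min\Big\{N,\frac1\lambda\Big\},\qquad \alpha=\frac{\nu\sqrt K}{\lambda},\qquad L=\Big\lceil10\ln\frac{2d}\delta\Big\rceil .$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Remark.** We cannot use the perturbation of [1], because its message lies in the column space of $\mathcal D_m$. Suppose $\mathcal D_m$ has full column rank and one column is moved outside that space. The two column spaces then meet only in the span of the unchanged columns, which the Gaussian message avoids almost surely. The two message distributions are mutually singular at every noise level.

## 3 The One-Round Algorithm

Let $\eta$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $C_1L^2\nu/\lambda$. Set $\zeta=C_2\eta L^2\sqrt K$, where $C_1,C_2$ are large constants. If $\zeta>1/2$, the parties output zero without communicating. Otherwise they proceed as follows.

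**Probes.** Let $\Phi$ be a matrix whose rows are public multiples of publicly chosen rows of $\mathcal D$. Party $m$ can form its own column block $\Phi^{(m)}$. A coefficient vector $\mathbf c$ represents the model $x=\Phi^\top\mathbf c/\lambda$.

A *probe* $p$ of $\Phi$ at scale $h_p=h$ draws a public uniform index $i_p\in[N]$. Every party sends two copies of $\Phi^{(m)}a_{i_p}^{(m)}$, perturbed by independent Gaussian vectors of covariance $\sigma_h^2I/M$ and $\sigma_{2h}^2I/M$, where

$$\sigma_h=\frac{\lambda h}{40\sqrt L}.$$

The central node sums over parties and takes inner products with $\mathbf c/\lambda$. For any $\mathbf c$, this gives two noisy readings $u_p,u_p'$ of $\langle a_{i_p},x\rangle$.

**Layers.** Let $H\ge1$ be a power of two. A *layer of height* $H$ contains $n_h=(h/\eta)^2$ independent probes at each scale $h=H,H/2,\dots,\eta$. For 1-Lipschitz functions $\phi_1,\dots,\phi_N$ with $|\phi_i|\le H$, define

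$$\Delta_p(\mathbf c;\phi)=\begin{cases}\phi_{i_p}(u_p),&h_p=H,\\ \operatorname{clip}_{[-h_p,h_p]}\big(\phi_{i_p}(u_p)-\phi_{i_p}(u_p')\big),&h_p<H.\end{cases}$$

Then $\sum_p\Delta_p/n_{h_p}$ estimates $\frac1N\sum_i\phi_i(\langle a_i,x\rangle)$. The many coarse probes control the variance, and the few precise probes correct the bias. Every scale has the same privacy cost.

**The chain.** If $N\le1/\lambda$, choose all $k=N$ rows. Otherwise choose $k=\lceil40L/\lambda\rceil$ rows independently and uniformly, using public randomness. Let $U$ consist of the chosen rows divided by $\sqrt k$, and set $\Phi_0=U$.

For $t=1,\dots,L$, layer $t$ is a fresh layer of height 1 that probes $\Phi_{t-1}$. Let $V_t$ have one row $w_pa_{i_p}$ for each probe of this layer, where $w_p=\sqrt{h_p/(2n_{h_p})}$. Put

$$\Phi_t=\begin{bmatrix}U\\V_t\end{bmatrix},\qquad \Psi=\begin{bmatrix}\Phi_L\\\Phi_{L-1}\end{bmatrix}.$$

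These matrices depend only on the data and the public indices, so all layers can be sent together.

Let $\Theta$ be a $1/d$-net of the ball of radius 4 in $\mathbb R^k$, contained in that ball, with $|\Theta|\le(9d)^k$. A *candidate* is a sequence $(\theta^1,\dots,\theta^L)\in\Theta^L$. Starting from $\mathbf c^0=0$ and $x^0=0$, use layer $t$ to define

$$y_p^t=\frac{\Delta_p(\mathbf c^{t-1};l')}{n_{h_p}w_p},\qquad \mathbf c^t=(\theta^t,-y^t),\qquad x^t=\frac{\Phi_t^\top\mathbf c^t}\lambda=\frac{U^\top\theta^t-\hat g^t}\lambda. \tag{2}$$

Here $\hat g^t=V_t^\top y^t$ estimates $g(x^{t-1})$. Thus (2) is the fixed-point iteration $x\leftarrow-g(x)/\lambda$ with a guessed correction. The correction handles the directions in which this iteration fails to contract. The central node can compute $\mathbf c^t$, although it never sees $x^t$.

The score of a candidate is

$$\mathcal S=F(x^L)+\frac1N\sum_i\min\{|\langle a_i,x^L-x^{L-1}\rangle|,2\}+\|\theta^L\|. \tag{3}$$

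Its last two terms serve to certify stationarity.

> **Algorithm 1: One-Round Private Learning**
>
> *Party $m$, in parallel with the others:*
>
> 1. Send layers $1,\dots,L$.
> 2. Send a fresh test layer that probes $\Psi$, with height $H\in[7/\lambda,14/\lambda)$.
> 3. Send $\Phi_L^{(m)}\Phi_L^{(m)\top}$ with independent $\mathcal N(0,\lambda^2\eta^2/M)$ noise in each entry.
>
> *Central node:*
>
> 4. Sum the matrices of line 3 to obtain $\hat\Gamma$. Perform lines 5–7 for every candidate.
> 5. Compute $\mathbf c^1,\dots,\mathbf c^L$ by (2). Estimate $\frac\lambda2\|x^L\|^2$ by $\langle\mathbf c^L,\hat\Gamma\mathbf c^L\rangle/(2\lambda)$.
> 6. Estimate the mean loss from the test layer, with coefficients $(\mathbf c^L,0)$ and $\phi_i=\min\{l_i,H\}$.
> 7. Estimate the middle term of (3) from the test layer, with coefficients $(\mathbf c^L,-\mathbf c^{L-1})$ and $\phi_i=\min\{|\cdot|,2\}$.
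> 8. Broadcast $\mathbf c^L$ for a candidate with the least estimated score.
>
> *Party $m$ keeps $\hat x_m=\Phi_L^{(m)\top}\mathbf c^L/\lambda$.*

### 3.1 Privacy and Accuracy Analysis

The analysis rests on the accuracy of a single layer.

**Lemma 1.** *Fix $\Phi$, a vector $\mathbf c$ with $\|\mathbf c\|\le10$, and Euclidean vectors $b_1,\dots,b_N$ of norm at most 1. Let $x=\Phi^\top\mathbf c/\lambda$. For a fresh layer of height $H\le14/\lambda$, functions $\phi_i$ as above and any $s\ge1$, with probability at least $1-e^{-s}$,*

$$\Big\|\sum_p\frac{\Delta_p(\mathbf c;\phi)}{n_{h_p}}b_{i_p}-\frac1N\sum_i\phi_i(\langle a_i,x\rangle)b_i\Big\|\le C\eta\sqrt{Ls}.$$

There are $\exp(O(KL^3))$ candidates. A union bound over them accounts for the factor $\sqrt K$ in our guarantee.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $(\varepsilon,\delta)$-feature private, and*

$$\max\Big\{\mathbb E F(\hat x)-F^*,\ \big(\mathbb E\|\nabla F(\hat x)\|^2\big)^{1/2}\Big\}\le C\min\{1,\alpha L^4\}.$$

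*If the losses are convex, then also $\mathbb EF(\hat x)-F^*\le C\alpha^2L^8/\lambda$.*

## 4 Lower Bounds for Interactive Protocols

We now allow arbitrary protocols, with no limit on communication or computation.

**Assumption 2.** The numbers $N$, $d$ and $1/\lambda$ exceed a sufficiently large absolute constant, and $\delta\le1/(1024d^2)$.

Some restriction on $\lambda$ is needed, since (1) is convex when $\lambda\ge1$.

### 4.1 Excess Risk and Stationarity

**Theorem 2.** *Suppose Assumption 2 holds, and let $l_i(z)=(1+\cos z)/2$ for all $i$. For every $(\varepsilon,\delta)$-feature private protocol, there is a matrix satisfying Assumption 1 on which*

$$\mathbb EF(\hat x)-F^*\ge c\min\{1,\alpha\}.$$

In the hard instance, half of the parties face exponentially many equally good minima. A few columns of the other parties break the tie. Choosing a good minimum would reveal too much about those columns.

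**Theorem 3.** *Suppose Assumption 2 holds and $\nu\le\lambda^2$. There are convex losses satisfying Assumption 1 such that every $(\varepsilon,\delta)$-feature private protocol has, on some matrix satisfying Assumption 1,*

$$\big(\mathbb E\|\nabla F(\hat x)\|^2\big)^{1/2}\ge c\,\nu/\lambda .$$

Combining the three theorems gives the optimal rates.

**Corollary 1.** *Under Assumptions 1 and 2, the minimax excess risk is $\min\{1,\alpha\}$ up to a factor $O(L^4)$, both for one-round and for arbitrary protocols. For fixed $\lambda$ and $\nu\le\lambda^2$, the minimax squared stationarity error is $\tilde\Theta(M/(\varepsilon d)^2)$.*

### 4.2 Non-quadratic Regularizers

Now replace the ridge term of (1) by $\lambda\sum_mR_m(x_m)$, as in [1].

**Theorem 4.** *Suppose Assumption 2 holds, $M=d$, $N=\lfloor1/(60\lambda)\rfloor$, and $C\lambda^{-5}\le d\le2^{c/\lambda}$. Let $l_i(z)=(1+\cos z)/2$. There are public regularizers with $2/3\le R_m''\le2$ such that every $(\varepsilon,\delta)$-feature private protocol has expected excess risk at least $c\lambda^4$ on some matrix satisfying Assumption 1.*

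With the ridge regularizer and the same parameters, Theorem 1 gives $\tilde O(1/(\varepsilon\sqrt d\,\lambda^{3/2}))$. At the upper end of the range of $d$, this is exponentially small in $1/\lambda$ for constant $\varepsilon$ and $\delta=d^{-3}$.

## 5 Conclusion

We have determined, up to logarithmic factors, the excess risk of feature-private learning with a smooth non-convex loss and a ridge regularizer. Interaction does not improve the rate, and the rate stops growing with $N$ once $N\ge1/\lambda$. No polynomial guarantee extends to all smooth, strongly convex regularizers.

Two limitations remain. Our stationarity bounds match in $M$, $d$ and $\varepsilon$, but differ by a factor $\sqrt K$. Algorithm 1 is also not a practical replacement for ADMM. Its messages have length polynomial in $d$ and $L$, regardless of $N$, but the central node examines $\exp(O(KL^3))$ candidates.

## 6 Supplementary Materials

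### 6.1 Proof of Lemma 1

Since $1/(\lambda d)\le\eta\le1$ and $H\le14/\lambda$, a layer has at most $1+\log_2(14d)\le L$ scales.

Fix an index $i$. Let $m_i(h)$ be the expectation of $\phi_i$ at the first reading of a scale-$h$ probe with this index. Without clipping, the conditional expectations of one probe per scale would sum to

$$m_i(H)+\sum_{h<H}\big(m_i(h)-m_i(2h)\big)=m_i(\eta).$$

By the Lipschitz property, this is within $\eta$ of $\phi_i(\langle a_i,x\rangle)$.

At scale $h$, the difference $u_p-u_p'$ is a centered Gaussian with variance $5h^2\|\mathbf c\|^2/(1600L)\le h^2/(2L)$. Clipping therefore changes the expectation by at most

$$\mathbb E(|u_p-u_p'|-h)_+\le\int_h^\infty2e^{-Lt^2/h^2}dt\le he^{-L}.$$

The total bias is at most $\eta+2He^{-L}\le2\eta$.

The summands are independent and have norms at most $h_p/n_{h_p}$. The squares of these bounds sum to $\sum_hh^2/n_h\le L\eta^2$. Hence the distance of the sum from its mean has expectation at most $\eta\sqrt L$. By the bounded differences inequality, it exceeds $\eta\sqrt L(1+\sqrt{2s})$ with probability at most $e^{-s}$. $\square$

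### 6.2 Proof of Theorem 1

Note that $\zeta=\Theta(\alpha L^4)$. If $\zeta>1/2$, the first bound follows from $F(0)-F^*\le1$ and $\|\nabla F(0)\|\le1$. Assume now that $\zeta\le1/2$.

**Part 1: privacy.** In a layer of height 1, $\sum_pw_p^2=\sum_hh/2\le1$. Each column of $\Phi_t$ therefore has squared norm at most $2/d$, and each column of $\Psi$ has squared norm at most $4/d$.

Before noise, every message is a sum over the party's columns. Each summand depends on one column only and has Euclidean or Frobenius norm at most $2/d$. So every message has sensitivity at most $4/d$.

Condition on the public indices, and divide each message by its noise standard deviation. The concatenation has squared sensitivity at most

$$\frac{16M}{d^2}\Big(\sum_{\text{layers}}\sum_h\frac{2n_h}{\sigma_h^2}+\frac1{\lambda^2\eta^2}\Big)\le\frac{CL^3M}{(d\lambda\eta)^2}\le\frac{C\varepsilon^2}{C_1^2L}.$$

For $\varepsilon'<1$, standard Gaussian noise gives $(\varepsilon',\delta)$-privacy when the squared sensitivity is below $\varepsilon'^2/(2\ln(1.25/\delta))$ [18, Theorem A.1]. Take $\varepsilon'=\varepsilon/2$ and $C_1$ large. The broadcast is post-processing.

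**Part 2: all scores are accurate.** For every candidate, $\|y^t\|^2\le2\sum_hh\le4$. Hence $\|\mathbf c^t\|^2\le20$, and all coefficient vectors used have norm at most 10. Since $\|U\|,\|V_t\|\le1$, we also have $\|x^t\|\le6/\lambda$. Thus $l_i(\langle a_i,x^L\rangle)\le7/\lambda\le H$, and the truncation in line 6 does not change the quantity being estimated.

For a fixed candidate, $\mathbf c^{t-1}$ and $\Phi_{t-1}$ are independent of the indices and noise of layer $t$. The test layer and the noise in $\hat\Gamma$ are fresh as well. Conditionally on $\mathbf c^L$, the error in line 5 is Gaussian with standard deviation $\eta\|\mathbf c^L\|^2/2\le10\eta$.

Since $k\le41LK$, we have $\ln|\Theta^L|\le CKL^3$. Apply Lemma 1 and the Gaussian tail bound with $s=\ln|\Theta^L|+L$, and take $C_2$ large. With probability $1-O(e^{-L})$, every candidate satisfies

$$|\text{estimated score}-\mathcal S|\le\zeta,\qquad\|\hat g^L-g(x^{L-1})\|\le\zeta. \tag{4}$$

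**Part 3: a good candidate exists.** Put

$$A=\frac1N\mathcal D^\top\mathcal D+\frac\lambda4I,\qquad A_0=U^\top U+\frac\lambda4I,$$

and write $\|v\|_A^2=v^\top Av$. We first show that

$$A\preceq2A_0 \tag{5}$$

with probability at least $1-de^{-L}$. If all rows were chosen, then $A=A_0$. Otherwise $A^{-1/2}A_0A^{-1/2}$ is an average of $k$ independent positive semidefinite matrices with mean $I$ and norm at most $R=5/\lambda$. By the matrix Chernoff bound [19], such an average has an eigenvalue below $1/2$ with probability at most $de^{-k/(8R)}\le de^{-L}$.

For any scalars $\psi_i$, Cauchy–Schwarz gives $\|\frac1N\sum_i\psi_ia_i\|_{A^{-1}}^2\le\frac1N\sum_i\psi_i^2$. Consequently,

$$\|g(x)-g(x')\|_{A^{-1}}\le\min\{2,\|x-x'\|_A\}. \tag{6}$$

Also, $\|a_i\|_{A^{-1}}^2\le\min\{N,4/\lambda\}\le4K$.

Let $x^*$ be a global minimizer, so that $\lambda x^*=-g(x^*)$. Define one candidate recursively. Having computed $\hat g^t$, set

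$$v^t=\hat g^t-g(x^*),\qquad\bar\theta^t=UA_0^{-1}v^t,$$

and let $\theta^t$ be a point of $\Theta$ nearest to $\bar\theta^t$. This candidate is used only in the analysis.

Its vector $\mathbf c^{t-1}$ is determined before layer $t$. We can therefore apply Lemma 1 without a union bound over candidates, taking $b_i=A^{-1/2}a_i/(2\sqrt K)$ and $s=L$. With probability at least $1-Le^{-L}$,

$$\|\hat g^t-g(x^{t-1})\|_{A^{-1}}\le\zeta\quad\text{for all }t. \tag{7}$$

Assume (5) and (7), and put $r_t=\|x^t-x^*\|_A$. By (6),

$$\|v^t\|_{A^{-1}}\le\min\{2,r_{t-1}\}+\zeta .$$

Since $U^\top U\preceq A_0$, we have $\|\bar\theta^t\|^2\le\|v^t\|_{A_0^{-1}}^2\le2\|v^t\|_{A^{-1}}^2<16$. It follows that $\|\theta^t-\bar\theta^t\|\le1/d$. Substituting in (2) gives

$$x^t-x^*=-\frac14A_0^{-1}v^t+\frac1\lambda U^\top(\theta^t-\bar\theta^t).$$

By (5), $\|A_0^{-1}v\|_A\le2\|v\|_{A^{-1}}$ for every $v$. Therefore

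$$r_t\le\frac{r_{t-1}+\zeta}2+\frac2{\lambda d}\le\frac{r_{t-1}}2+3\zeta .$$

Since $r_0\le2/\lambda\le2d\zeta$, both $r_{L-1}$ and $r_L$ are $O(\zeta)$. So is $\|\theta^L\|\le\sqrt2(r_{L-1}+\zeta)+1/d$.

Smoothness of the losses and $\nabla F(x^*)=0$ give $F(x^L)-F^*\le2r_L^2$. The middle term of (3) is at most $r_L+r_{L-1}$. This candidate thus has $\mathcal S\le F^*+C\zeta$.

**Part 4: the selected candidate.** By (4), the selected candidate also has $\mathcal S\le F^*+C\zeta$. The quantity $F(x^L)-F^*$ and the last two terms of (3) are nonnegative, so each is $O(\zeta)$. By (2),

$$\nabla F(x^L)=\big(g(x^L)-g(x^{L-1})\big)+\big(g(x^{L-1})-\hat g^L\big)+U^\top\theta^L .$$

The norms of these three terms are bounded by the middle term of (3), by (4), and by $\|\theta^L\|$, respectively. Hence $\|\nabla F(\hat x)\|\le C\zeta$.

The total failure probability is $O((d+L)e^{-L})=O(d^{-5})$. On failure we still have $F(\hat x)\le25/\lambda\le25d$ and $\|\nabla F(\hat x)\|\le7$. Since $\zeta\ge1/d$, the bounds hold in expectation.

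For convex losses, $F$ is $\lambda$-strongly convex, so $F(\hat x)-F^*\le\|\nabla F(\hat x)\|^2/(2\lambda)$. This gives the last claim for every value of $\zeta$. $\square$

### 6.3 Proof of Theorem 2

We first fix conventions shared by all three lower bounds, and prove two lemmas.

Call $\lceil M/2\rceil$ of the parties *helpers* and the others *sensitive*. The sensitive parties hold between $d/3$ and $d/2$ columns, which will be random. The helper blocks are fixed. Using a Sylvester–Hadamard matrix of order between $d/4$ and $d/2$, we can give the helpers up to $d/4$ orthogonal rows with any prescribed squared norms in $[0,1/4]$.

Samples are grouped into *types* with identical rows and losses. Type $k$ contains a fraction $\rho_k$ of the samples. Any remaining samples have zero rows. We use the convention $\operatorname{sign}(0)=1$.

If the blocks are independent, then the parties' pairs (block, private randomness) remain independent conditionally on $\Pi$. This is the usual rectangle property: given the earlier messages, the next message conditions only its sender's pair. In particular, appending the helpers' private randomness to $\Pi$ is post-processing and preserves this independence. We may thus treat their outputs as functions of $\Pi$.

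Integrating Definition 1 shows that, for neighbors and any function $0\le f\le b$,

$$\mathbb E[f(\Pi)\mid\mathcal D]\le e^\varepsilon\mathbb E[f(\Pi)\mid\mathcal D']+b\delta. \tag{8}$$

**Lemma 2.** *Let $\mu$ be uniform on $[-1,1]^q$. Given $\mu$, draw independently for each sensitive column $j$ a Bernoulli$(p)$ variable $I_j$ and a vector $\beta_j\in\{\pm1\}^q$ with independent coordinates and mean $\mu$. Let column $j$ be a fixed function of $(I_j,I_j\beta_j)$. Put $n=\sum_jI_j$, $\bar n=\mathbb En$ and $B=\sum_jI_j\beta_j$. Suppose $p\le\sqrt q\,\nu/16$, $\bar n\ge64$ and $\delta\le1/(1024d^2)$. Then every $\hat z=\hat z(\Pi)\in[-1,1]^q$ satisfies*

$$\mathbb E\langle B,\hat z\rangle\le\bar nq/4,\qquad\text{whereas}\qquad\mathbb E\langle B,\operatorname{sign}\mu\rangle=\bar nq/2 .$$

**Proof.** The equality follows from $\mathbb E|\mu_k|=1/2$. For the inequality, first condition on $\mu$. Let $S_j=I_j(\beta_j-\mu)$ and $S=\sum_jS_j$. For a sensitive party $m$, put

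$$Y_m(\Pi)=\mathbb E\Big[\sum_{j\text{ of party }m}S_j\,\Big|\,\Pi\Big],\qquad J_m=\mathbb E\|Y_m\|^2 .$$

The sums belonging to different parties are centered and independent, and they are also independent given $\Pi$. Hence $\mathbb E\langle Y_m,Y_{m'}\rangle=0$ for $m\ne m'$, and

$$\mathbb E\big\|\mathbb E[S\mid\Pi]\big\|^2=\sum_mJ_m .$$

Fix a column $j$ of party $m$. Let $\Pi'$ be the transcript obtained after resampling that column independently. Set $X=\langle S_j,Y_m(\Pi)\rangle$ and $X'=\langle S_j,Y_m(\Pi')\rangle$. Both vanish when $I_j=0$, and both are bounded by $4qd/M$ in absolute value. Since $\Pi'$ is independent of $S_j$, we have $\mathbb EX'=0$ and $\mathbb E|X'|\le p\sqrt{J_m}$.

On the event $I_j=1$, apply (8) to the positive and negative parts, conditionally on both matrices. This gives

$$\mathbb EX\le2\varepsilon p\sqrt{J_m}+8p\delta qd/M .$$

Summing $\mathbb EX$ over the $d/M$ columns of the party gives $J_m$. The inequality $J\le a\sqrt J+b$ implies $J\le a^2+2b$, so

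$$J_m\le(4\varepsilon^2p^2+16p\delta q)\frac{d^2}{M^2},\qquad\sum_mJ_m\le\frac{2p^2}{\nu^2}+8\delta qd^2\le\frac q{64}.$$

By Cauchy–Schwarz, $\mathbb E[\langle S,\hat z\rangle\mid\mu]\le q/8$.

The function $f_k(\mu)=\mathbb E[\hat z_k\mid\mu]$ is a polynomial. Differentiating the probabilities $(1+\mu_k\beta_{jk})/2$ of the columns with $I_j=1$ shows that

$$\sum_k(1-\mu_k^2)\,\partial_kf_k(\mu)=\mathbb E[\langle S,\hat z\rangle\mid\mu].$$

Integration by parts gives $2\mathbb E\langle\mu,\hat z\rangle=\mathbb E\langle S,\hat z\rangle\le q/8$. Finally, $B=S+n\mu$ and $\mathbb E|n-\bar n|\le\sqrt{\bar n}$. Therefore

$$\mathbb E\langle B,\hat z\rangle\le q/8+\bar nq/16+q\sqrt{\bar n}\le\bar nq/4 .\qquad\square$$

The next construction turns risk minimization into selection. Use the loss $l(z)=(1+\cos z)/2$. The helper rows of the different types are orthogonal, with squared norms $\pi\lambda/\rho_k$, and the helpers use the ridge regularizer.

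Sensitive column $j$ has entry $\kappa b_{jk}/\sqrt d$ on type $k$, where $0<\kappa\le1$ and $|b_{jk}|\le1$. Write its model coordinate as $w_j/\sqrt d$, and let its regularizer be $r(w_j)/d$, where

$$r(0)=r'(0)=0,\qquad1/2\le r''\le2.$$

Ridge corresponds to $r(w)=w^2/2$. Let $r^*$ be the convex conjugate of $r$, and let $n$ be the number of nonzero sensitive columns. Define

$$\gamma=\frac{\kappa^2n}{\lambda d},\qquad t_j(y)=\frac\kappa2\sum_k\rho_kb_{jk}y_k,\qquad G(y)=\frac\lambda d\sum_jr^*\Big(\frac{t_j(y)}\lambda\Big).$$

**Lemma 3.** *For any model $x$, let $u_k$ be the helpers' contribution to the prediction on type $k$. Then*

$$F(x)-F^*\ge\max_{z}G(z)-G(\operatorname{sign}u)-C\gamma^2,$$

*where the maximum is over sign vectors.*

**Proof.** We have $0\le r^*(s)\le s^2$ and $|(r^*)'(s)|\le2|s|$. For $\|y\|_\infty\le1$, it follows that

$$0\le G(y)\le\frac1{\lambda d}\sum_jt_j(y)^2\le\frac\gamma4. \tag{9}$$

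The claim is therefore immediate if $\gamma>1/2$. Assume $\gamma\le1/2$. On the same cube, $G$ is $(\gamma/2)$-Lipschitz for the norm $\|y\|_\rho^2=\sum_k\rho_ky_k^2$.

The helpers' ridge cost is at least $\sum_k\rho_ku_k^2/(2\pi)$, and equality is attainable for every $u$. Consider the even function $W(s)=l(s)+s^2/(2\pi)$. Its derivative $s/\pi-(\sin s)/2$ is negative on $(0,\pi/2)$ and positive on $(\pi/2,\infty)$. Moreover, $W''(\pi/2)>0$ and $W$ grows quadratically. Hence

$$W(s)-W(\pi/2)\ge c(|s|-\pi/2)^2\ge c(\sin s-\operatorname{sign}s)^2. \tag{10}$$

The sensitive contribution on type $k$ is $f_k=\frac\kappa d\sum_jb_{jk}w_j$. It satisfies $f_k^2\le\frac{\gamma\lambda}d\sum_jw_j^2$. Taylor's theorem gives

$$\big|l(u_k+f_k)-l(u_k)+\tfrac12f_k\sin u_k\big|\le f_k^2/4. \tag{11}$$

Put $y=\sin u$ coordinatewise. Let $F_0$ be the minimum of $F$ subject to all $w_j=0$. By (10) and (11),

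$$F(x)\ge F_0+c\|y-\operatorname{sign}u\|_\rho^2+\frac1d\sum_j\Big[\lambda r(w_j)-t_j(y)w_j-\frac{\gamma\lambda}4w_j^2\Big].$$

Each bracket vanishes at $w_j=0$, and $r(w)\ge w^2/4$. Its minimizer therefore has $|w_j|\le8|t_j|/\lambda$. So the bracket is at least $-\lambda r^*(t_j/\lambda)-16\gamma t_j^2/\lambda$. Using (9) and the Lipschitz bound, and then completing the square, we get

$$F(x)\ge F_0+c\|y-\operatorname{sign}u\|_\rho^2-G(y)-4\gamma^2\ge F_0-G(\operatorname{sign}u)-C\gamma^2 .$$

Conversely, for a sign vector $z$, take $u=\pi z/2$ at the least ridge cost and $w_j=(r^*)'(t_j(z)/\lambda)$. Then (9) and (11) give $F^*\le F_0-G(z)+\gamma^2/4$. Subtracting proves the lemma. $\square$

We now prove the theorem. Set

$$q=\Big\lfloor\min\Big\{\frac N2,\frac d8,\frac1{60\lambda}\Big\}\Big\rfloor,\qquad p=\min\Big\{1,\frac{\sqrt q\,\nu}{16}\Big\}.$$

Use types $0,1,\dots,q$, with

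$$\rho_1=\dots=\rho_q=\rho=\lfloor N/(2q)\rfloor/N,\qquad\rho_0=q\rho\in[1/4,1/2]. \tag{12}$$

The helper rows exist because $q+1\le d/4$ and $\pi\lambda/\rho\le4\pi\lambda q<1/4$. Draw $I_j,\beta_j$ as in Lemma 2, and take $b_j=I_j(1,\beta_j/4)$. By Assumption 2, $\bar n\ge\min\{d/3,\sqrt q/48\}\ge64$.

For a sign vector $z$, put $s_j(z)=z_0\langle\beta_j,(z_1,\dots,z_q)\rangle/q\in[-1,1]$. With the ridge regularizer,

$$G(z)=\frac{\kappa^2\rho_0^2}{8\lambda d}\sum_jI_j\Big(1+\frac{s_j(z)}2+\frac{s_j(z)^2}{16}\Big).$$

By Lemma 2, $\mathbb E\sum_jI_js_j(z)$ equals $\bar n/2$ for $z=(1,\operatorname{sign}\mu)$. It is at most $\bar n/4$ for $z=\operatorname{sign}u$, which is a function of $\Pi$.

Let $\bar\gamma=\kappa^2\bar n/(\lambda d)$, so that $\mathbb E\gamma^2\le2\bar\gamma^2$. Lemma 3 gives

$$\mathbb E[F(\hat x)-F^*]\ge\frac{\bar\gamma\rho_0^2}8\Big(\frac18-\frac1{16}\Big)-C\bar\gamma^2 .$$

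Choose $\kappa\le1$ so that $\bar\gamma=\min\{\bar n/(\lambda d),c_1\}$, for a small constant $c_1$. The right side is then at least $c\bar\gamma$.

If $p=1$, then $\bar n/(\lambda d)\ge1/3$. If $d/8$ attains the minimum defining $q$, then $\lambda d<1$ and $\bar n/(\lambda d)\ge64$. In the remaining case $q\ge cK$, and $\bar n/(\lambda d)\ge p/(3\lambda)\ge c\alpha$. Thus $\bar\gamma\ge c\min\{1,\alpha\}$ in all cases. Some matrix in the support of our distribution attains the average bound. $\square$

### 6.4 Proof of Theorem 3

Fix a large absolute constant $q$, and put $p=\sqrt q\,\nu/16$. Then $\bar n\ge64$. Since $\nu\le\lambda^2$ and $\lambda$ is small, $p\le C\lambda^2\le1$.

Use the types (12), and let sensitive column $j$ be $I_j(1,\beta_j)/\sqrt d$. The helper row of type 0 is zero. The helper rows of types $1,\dots,q$ are orthogonal with squared norm $1/4$. Let $\ell$ be the Huber loss, with $\ell(0)=0$ and $\ell'(z)=\operatorname{clip}_{[-1,1]}(z)$. Type 0 has loss $\ell(z-1)$, and all other samples have loss $\ell(z)$.

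For the output $\hat x$, let $u_k$ and $f_k$ be the helper and sensitive contributions on type $k$. Let $y_k$ be the derivative of that type's loss at $u_k+f_k$. Put

$$\tau=\|\nabla F(\hat x)\|,\qquad\gamma=\frac n{\lambda d},\qquad\xi=\tau\Big(1+\frac{\sqrt{n/d}}\lambda\Big),\qquad\hat z_k=-\operatorname{sign}u_k .$$

We claim that, for $1\le k\le q$,

$$\frac{|B_k|-\hat z_kB_k}{\lambda d}\le C(\xi+\gamma^2). \tag{13}$$

The left side is at most $2\gamma$, so (13) holds if $\gamma+\xi>1$. Assume $\gamma+\xi\le1$.

Let $Q$ be the Gram matrix of the sensitive rows of the types. Then $|Q_{kk'}|\le n/d$, and $Q_{k0}=B_k/d$ for $k\ge1$. Take inner products of the gradient with the sensitive part and with the helper part of row $k$. This gives

$$\Big|f_k+\frac1\lambda\sum_{k'}\rho_{k'}Q_{kk'}y_{k'}\Big|\le\xi\quad(k\ge0),\qquad\Big|\frac\rho4y_k+\lambda u_k\Big|\le\tau\quad(k\ge1). \tag{14}$$

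The first inequality implies $|f_k|\le\gamma+\xi$, and hence $|y_0+1|\le\gamma+\xi$.

Let $k\ge1$. If $|y_k|>|f_k|$, then $u_k$ and $y_k$ have the same sign, and the second inequality gives $|y_k|\le C\tau$. In either case, $|y_k|\le C(\gamma+\xi)$. Substituting in (14),

$$\Big|f_k-\frac{\rho_0B_k}{\lambda d}\Big|\le C(\xi+\gamma^2). \tag{15}$$

If $\hat z_kf_k<0$, then $u_kf_k\ge0$. In that case $|y_k|\ge|f_k|$ and $y_ku_k\ge0$, so (14) gives $|f_k|\le C\tau$. Thus $|f_k|-\hat z_kf_k\le C\tau$ in all cases. Together with (15), this proves (13).

Sum (13) over $k$ and take expectations. By Lemma 2, the left side is at least $q\bar\gamma/4$, where $\bar\gamma=\bar n/(\lambda d)=\Theta(\nu/\lambda)$. Cauchy–Schwarz and $p\le C\lambda^2$ give $\mathbb E\xi\le C(\mathbb E\tau^2)^{1/2}$. Hence

$$\bar\gamma\le C(\mathbb E\tau^2)^{1/2}+C\bar\gamma^2.$$

Since $\bar\gamma\le C\lambda$ is small, the last term can be absorbed into the left side. $\square$

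### 6.5 Proof of Theorem 4

Use the construction of Lemma 3 with $q=N$ types of weight $1/q$. All $n=\lfloor d/2\rfloor$ sensitive columns have $b_j\in\{\pm1\}^q$. Choose $\kappa$ so that $\gamma=c_2/q^2$, for a small constant $c_2$. Define $r$ through its conjugate:

$$r^*(s)=\frac{\psi(\omega s)}{2\omega^2},\qquad\psi(s)=s^2+\sin s-s,\qquad\omega=\frac{\pi\lambda q}{2\kappa}.$$

Since $(r^*)''\in[1/2,3/2]$, we have $r''\in[2/3,2]$. Also $r(0)=r'(0)=0$. Direct substitution gives

$$G(z)=\frac{2\gamma}{\pi^2q^2}\cdot\frac1n\sum_j\psi\Big(\frac\pi4\langle b_j,z\rangle\Big).$$

**Part 1: one sign vector is best.** Let $\chi_v(b)=\sin(\pi\langle b,v\rangle/4)$. For uniform $b\in\{\pm1\}^q$, we have $\mathbb Ee^{\mathrm i\langle b,t\rangle}=\prod_k\cos t_k$. For sign vectors $v,z$, it follows that

$$\mathbb E\chi_v\chi_z=\tfrac12\big(\mathbf 1[z=v]-\mathbf 1[z=-v]\big),\qquad|\mathbb E\,b_k\chi_v|=2^{-q/2}. \tag{16}$$

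Since $\chi_v$ is odd, it is also orthogonal to constants and to $\langle b,z\rangle^2$.

Draw $v$ uniformly from $\mathcal V=\{v\in\{\pm1\}^q:v_1=1\}$. Draw the $b_j$ independently, with density $1+\chi_v/2$ relative to the uniform law. By (16), the mean of $\psi(\pi\langle b_j,z\rangle/4)$ at $z=v$ exceeds its mean at every other sign vector by at least $1/4-q2^{-q/2}\ge1/5$.

These random variables lie in $[0,q^2]$, and $n\ge Cq^5$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ all $2^q$ empirical means are within $1/20$ of their expectations. On this event, if $\operatorname{sign}u\ne v$, Lemma 3 gives

$$F(\hat x)-F^*\ge\frac\gamma{5\pi^2q^2}-C\gamma^2\ge c\lambda^4. \tag{17}$$

**Part 2: the helpers cannot find it.** Let $P_v$ be the law of $\Pi$ given $v$. Let $P_0$ be its law when all $b_j$ are uniform, and write $\mathbb E_0$ for expectations in that experiment. Put $Y_{j,v}=\mathbb E_0[\chi_v(b_j)\mid\Pi]$.

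Each sensitive party holds one column, so the rectangle property gives

$$\frac{dP_v}{dP_0}=\prod_j\big(1+Y_{j,v}/2\big).$$

Since $\mathbb E_0Y_{j,v}=0$ and $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$,

$$\operatorname{KL}(P_0\|P_v)\le\frac14\sum_j\mathbb E_0Y_{j,v}^2 .$$

Fix $j$, and let

$$J=\sum_{v\in\mathcal V}\mathbb E_0Y_{j,v}^2=\mathbb E_0\sum_{v\in\mathcal V}Y_{j,v}(\Pi)\chi_v(b_j).$$

The last sum is bounded by $|\mathcal V|$ in absolute value. Let $\Pi'$ be the transcript after resampling column $j$. By (8), Cauchy–Schwarz and the orthogonality in (16),

$$J\le e^\varepsilon\,\mathbb E_0\Big|\sum_vY_{j,v}(\Pi')\chi_v(b_j)\Big|+\delta|\mathcal V|\le e\sqrt{J/2}+\delta|\mathcal V|.$$

Hence $J\le4+2\delta|\mathcal V|$. The average of $\operatorname{KL}(P_0\|P_v)$ over $v$ is therefore at most $d/|\mathcal V|+d\delta$. This is at most $1/8$, because $|\mathcal V|=2^{q-1}$ and $d\le2^{c/\lambda}$ with $c$ small.

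By Pinsker's inequality, the average total variation distance between $P_0$ and $P_v$ is at most $1/4$. The vector $\operatorname{sign}u$ is a function of $\Pi$, so

$$\Pr(\operatorname{sign}u=v)\le\frac1{|\mathcal V|}+\frac14\le\frac12 .$$

Thus (17) holds with probability at least $0.4$. The excess risk is always nonnegative, so its expectation is at least $c\lambda^4$ on some matrix. $\square$
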